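# How Small Can Adam Make Its Weighted Gradient? Sharp Rates with Unequal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heavy-tailed noise, Adam with $\beta_1=\beta_2$ drives a self-weighted gradient norm to zero at the rate $T^{-(p-1)/(3p-2)}$ of sign-based methods. Is this the true rate of the weighted metric, and does it survive when the denominator has the longer memory? We prove an upper bound for $\beta_1\le\beta_2$ and lower bounds that match it at the best tuning, up to logarithms. The known rate is optimal for equal memories. Unequal memories are polynomially faster for every $p\in(1,2]$. The optimal exponent is $(p-1)/p$ for $p\le1+1/\sqrt5$, changes form again at $p=12/7$, and equals $7/19$ under finite variance.

## 1 Introduction

When gradient noise has only a finite $p$th moment, sign-based optimizers reach $\ell_1$ stationarity at the rate $T^{-(p-1)/(3p-2)}$ (Yu et al., 2026b). Yu et al. (2026a) asked whether AdamW (Kingma and Ba, 2015; Loshchilov and Hutter, 2019) can do the same. As a benchmark, they proved this rate for a weighted metric, in which each gradient coordinate is multiplied by the magnitude of Adam's normalized update. Their result requires $\beta_1=\beta_2$. They left unresolved the practical case $\beta_2>\beta_1$, where an outlier stays in the denominator after the numerator has forgotten it.

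Later work has concentrated on unweighted criteria. Kim and Fan (2026) attain the sign-method rate with a separate stabilizer for each coordinate. They also prove an $\Omega(T^{-(p-1)/(2p)})$ lower bound for a shared stabilizer in growing dimension. Jin et al. (2026) find sharp rates for the squared gradient norm with fixed dimension, fixed $\beta_1$ and $\beta_2=1-1/T$. Pang (2026) treats vector-form Adam under a relaxed criterion, and Kim (2026) shows that long memory can suppress updates even under finite variance. To our knowledge, the equal-memory bound is still the best one for the weighted metric, and no lower bound is known.

This paper asks what the rate of the benchmark itself is. Multiplied by the step size, the metric is the sum of the absolute first-order loss changes made by the individual coordinates, the quantities recorded by Lan et al. (2019). The descent lemma controls only their signed sum. We determine how large the absolute sum can be. The agreement with the sign-method rate turns out to be a feature of equal memory. The analysis also shows that momentum costs a factor $(1-\beta_1)^{-1/2}$ in how fast Adam can increase the loss, where the usual tracking argument gives $(1-\beta_1)^{-1}$.

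## 2 Setup

We use the clean specialization of Yu et al. (2026a). Let $f:\mathbb R^d\to\mathbb R$ have finite gap $\Delta=f(\mathbf x_1)-\inf f$. For $D=\operatorname{diag}(L_1,\dots,L_d)\succ0$, assume
$$\|\nabla f(\mathbf x')-\nabla f(\mathbf x)\|_{D^{-1}}\le\|\mathbf x'-\mathbf x\|_D\quad\text{for all }\mathbf x,\mathbf x'.\tag{GC}$$
The stochastic gradient $\mathbf g_t$ averages $B$ conditionally independent samples. For some $p\in(1,2]$, they satisfy
$$\mathbb E[\mathbf g_t^b\mid\mathcal F_{t-1}]=\nabla f(\mathbf x_t),\qquad \mathbb E\big[|g^b_{t,i}-\nabla_if(\mathbf x_t)|^p\mid\mathcal F_{t-1}\big]\le\sigma_i^p.\tag{HT}$$
Adam has constant parameters, no weight decay, and $\mathbf m_0=\mathbf v_0=\mathbf 0$. With $\rho_j=1-\beta_j\in(0,1]$ and $0/0=0$,
$$\mathbf m_t=\beta_1\mathbf m_{t-1}+\rho_1\mathbf g_t,\quad \mathbf v_t=\beta_2\mathbf v_{t-1}+\rho_2\,\mathbf g_t\odot\mathbf g_t,\quad \mathbf u_t=\frac{\mathbf m_t}{\sqrt{\mathbf v_t}+\varepsilon},\quad \mathbf x_{t+1}=\mathbf x_t-\eta\mathbf u_t.$$
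The weighted metric is
$$S_t=\sum_i|u_{t,i}|\,|\nabla_if(\mathbf x_t)|,\qquad \bar S=\frac1T\sum_{t=1}^T\mathbb E[S_t].$$
Write $\kappa=(p-1)/p$, $L=\sum_iL_i$ and $\Sigma=B^{-\kappa}\sum_i\sigma_i$.

A *unit instance* has $B=1$ and $\Delta,L,\Sigma\le1$, in any dimension. A tuning is *admissible* if
$$\eta>0,\qquad 0\le\varepsilon\le T^{-3},\qquad \frac{\log T}{T}\le\rho_2\le\min\{\rho_1,1/2\}.$$
For a given tuning, $\mathcal W_T$ is the supremum of $\bar S$ over unit instances. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log T$.

**Remark.** Some restriction on the tuning is needed. Sending $\varepsilon\to\infty$, or $\rho_1=\rho_2\to0$ at fixed $T$, makes $\bar S$ vanish by switching the optimizer off.

## 3 The Problem and Its Answer

**Problem.** *Under (GC) and (HT), what is the smallest worst-case value of the weighted metric over admissible tunings? Do equal memories attain it?*

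The comparison point is the equal-memory bound of Yu et al. (2026a, Proposition 1), which on unit instances reads
$$\bar S=O\big(T^{-\frac{p-1}{3p-2}}\big).\tag{1}$$
All propositions below are proved in Appendix A.

**Proposition 1 (A weighted bound with unequal memory).** *Let $\varepsilon>0$ and $\ell/T\le\rho_2\le\min\{\rho_1,1/2\}$, where*
$$\ell=\log\Big(eT+\frac{eT}{\varepsilon}\big(2T\Sigma+\sqrt{2\Delta L}+2\eta LT^{3/2}\big)\Big).$$
*Define*
$$R=\frac{\Delta}{\eta T}+\frac{\eta L}{\sqrt{\rho_1}}+\Sigma\rho_2^{\kappa},\qquad N=\Sigma\rho_1^{1/2+\kappa}.$$
*Under (GC) and (HT), with a universal constant $C$,*
$$\bar S\le C\Big(R+\sqrt{RN}+R^{2/3}(\eta L/\rho_1)^{1/3}\Big).\tag{2}$$

The right side of (2) is $O(\Delta/(\eta T)+\eta L/\rho_1+\Sigma\rho_1^\kappa)$. Thus (1) survives any lengthening of the denominator memory up to $T/\ell$ steps. Moreover, the bias term $\Sigma\rho_2^\kappa$ depends only on that memory. It can be reduced without adding momentum lag, which leads to a faster rate.

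**Proposition 2 (The exact rate).** *Fix $p\in(1,2]$. As $T\to\infty$, the infimum of $\mathcal W_T$ over admissible tunings is $\tilde\Theta(T^{-s(p)})$, where*
$$s(p)=\begin{cases}\dfrac{p-1}{p},&1<p\le1+\dfrac1{\sqrt5},\\[2mm] \dfrac{8p^2-9p+2}{p(13p-6)},&1+\dfrac1{\sqrt5}\le p\le\dfrac{12}7,\\[2mm] \dfrac{10p-6}{25p-12},&\dfrac{12}7\le p\le2.\end{cases}$$
*Over admissible tunings with $\beta_1=\beta_2$, the infimum is $\tilde\Theta(T^{-(p-1)/(3p-2)})$.*

The unequal-memory exponent is strictly larger for every $p$.

| $p$ | $4/3$ | $3/2$ | $12/7$ | $2$ |
|---|---|---|---|---|
| equal memory | $1/6$ | $1/5$ | $5/22$ | $1/4$ |
| unequal memory | $1/4$ | $26/81$ | $13/36$ | $7/19$ |

In the first range, $T^{-(p-1)/p}$ is the rate of estimating a single mean from all $T$ samples. These are not guarantees for the plain gradient norm. At the same tuning, the lower bound of Kim and Fan (2026) gives instances with average $\ell_1$ gradient norm $\Omega(T^{-(p-1)/(2p)})$.

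## 4 Technical Barriers

Fix a coordinate and let $w=\sqrt v+\varepsilon$. There are two familiar ways to handle momentum. Treating it as a delayed gradient incurs a drift error proportional to $\eta L/\rho_1$. Treating $m^2/w$ as a kinetic energy, as in Barakat and Bianchi (2021), avoids this error. However, heavy-tailed noise then injects energy at a rate that grows with the denominator memory.

We apply each argument to one part of the identity
$$\frac1w=\frac1{w+\tau}+\frac{\tau}{w(w+\tau)},\tag{3}$$
where $\tau>0$ is used only in the analysis. The second part receives energy at rate $O(\rho_1\tau)$, and its dissipation absorbs the drift error of the first. In the first part, a sample is correlated with all later denominators. We bound this correlation by a relative entropy that telescopes in time. The result is the quantity $R$, which has a meaning independent of the weighted metric.

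**Proposition 3 (How fast Adam can climb).** *Under the hypotheses of Proposition 1,*
$$\mathbb E f(\mathbf x_{T+1})-f(\mathbf x_1)\le C\eta TR.$$
*Conversely, let $T$ be large, fix an admissible tuning, and put*
$$N=\rho_1^{1/2+\kappa},\qquad r_+=\rho_2^\kappa+\mathbf 1\{\rho_1\le1/2\}\min\{\eta/\sqrt{\rho_1},N\}.$$
*On some unit instance, $f(\mathbf x_{T+1})-f(\mathbf x_1)\ge\tilde\Omega(\eta Tr_+)$ with probability $\Omega(1)$.*

The first term of $r_+$ comes from rare outliers of the kind used by Reddi et al. (2018). The second uses symmetric noise. The noise charges the momentum, and the objective then presents an uphill slope in whichever direction Adam is coasting.

Height gained in either way can pay for descent in other coordinates. This accounting idea appears in the lower bounds of Kim and Fan (2026) and Jin et al. (2026). We spend the height on a noisy constant slope or on a rapidly oscillating gradient. These give the second and third terms of (2).

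**Proposition 4 (A lower bound for every tuning).** *For large $T$ and an admissible tuning, take $N,r_+$ as in Proposition 3 and let $r=\min\{1,\,1/(\eta T)+r_+\}$. Then*

1. $\mathcal W_T\ge\tilde\Omega(r)$;
2. $\mathcal W_T\ge\tilde\Omega\big(\min\{\sqrt{rN},\sqrt{\rho_1}\}\big)$ *if* $\rho_1\ge T^{-1/2}$;
3. $\mathcal W_T\ge\tilde\Omega\big(\min\{r^{2/3}(\eta/\rho_1)^{1/3},\ r/\sqrt{\rho_1},\ \sqrt r\}\big)$.

**Remark.** The hard instances have dimension $O(T)$ and history-dependent noise, both of which the model permits. We do not determine the rate in fixed dimension, with time-varying parameters, or with weight decay.

## Appendix A Derivations Behind the Bounds

### Preliminary estimates

Write $\mathsf A[X]=T^{-1}\sum_{t=1}^T\mathbb E X_t$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Fix a coordinate $i$ and omit its index. Let $h_t=\nabla_if(\mathbf x_t)$, $\xi_t=g_t-h_t$ and $\sigma=2\sigma_iB^{-\kappa}$. The inequality of von Bahr and Esseen (1965) bounds the $p$th moment of a sum of independent centered variables by twice the sum of their $p$th moments. Hence $\mathbb E_{t-1}|\xi_t|^p\le\sigma^p$. Since $1/\kappa\ge2$, Hölder's inequality gives
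$$|\mathbb E_{t-1}[\xi_tX]|\le\sigma(\mathbb E_{t-1}X^2)^\kappa\qquad\text{whenever }|X|\le1.\tag{4}$$
We also use Jensen's inequality in the form $\mathsf A[Z^{2\kappa}]\le\mathsf A[Z]^{2\kappa}$ for $Z\ge0$.

Put $w_t=\sqrt{v_t}+\varepsilon$, $y_t=g_t/w_t$, $\delta_t=1-\beta_2w_{t-1}^2/w_t^2$ and $\gamma=\beta_1/\sqrt{\beta_2}\le1-\rho_1/2$. The recursions give $w_t\ge\sqrt{\beta_2}\,w_{t-1}$ and
$$\rho_2y_t^2\le\delta_t\le\log\frac{w_t^2}{\beta_2w_{t-1}^2},\qquad |u_t|\le\rho_1\sum_{j\le t}\gamma^{t-j}|y_j|\le\frac2{\sqrt{\rho_2}}\le2\sqrt T.\tag{5}$$
By (GC) and $\|\nabla f(\mathbf x_1)\|_{D^{-1}}^2\le2\Delta$, we get $|h_t|\le\sqrt{2\Delta L}+2\eta LT^{3/2}$. Also $\sqrt{v_T}\le\max_t|h_t|+\sum_t|\xi_t|$. Therefore
$$\mathbb E\log(Tw_T/\varepsilon)\le\ell\le\rho_2T.$$
Summing (5), as in Défossez et al. (2022), and using $\log(1/\beta_2)\le2\rho_2$ yields
$$\mathsf A[\delta]\le4\rho_2,\qquad\mathsf A[y^2]\le4,\qquad\mathsf A[u^2]\le16.\tag{6}$$

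Let $d_1=0$ and $d_t=h_t-h_{t-1}$ for $t\ge2$. Define
$$\omega=\eta L_i+\mathsf A[d^2]^{1/2},\qquad b=\sigma\rho_2^\kappa+\frac{h_1^2}{\eta L_iT},\qquad W=\mathsf A[hu].$$
Then $h_1^2/T\le\omega b$. By (GC) and (6), $\sum_i\mathsf A[d_i^2]/L_i\le16\eta^2L$. Cauchy–Schwarz and the descent lemma now give
$$\sum_i\omega_i\le5\eta L,\qquad\sum_ib_i\le2\Sigma\rho_2^\kappa+\frac{2\Delta}{\eta T},\qquad\sum_iW_i\le\frac{\Delta}{\eta T}+8\eta L.\tag{7}$$

### Proof of Proposition 1

For $\tau>0$, name the two parts of (3) and their energies:
$$\phi_t=\frac1{w_t+\tau},\qquad\psi_t=\frac{\tau}{w_t(w_t+\tau)},\qquad P_\tau=\mathsf A[h^2\phi],\qquad K_\tau=\mathsf A[m^2\psi].$$
Both energies are finite because $h_t$ and $u_t$ are bounded. As $\tau$ grows, $P_\tau$ decreases and $K_\tau$ increases. Directly from the definitions,
$$\mathsf A[m^2\phi^2]\le K_\tau/\tau,\qquad\mathsf A[h_t^2\phi_{t-1}]\le2P_\tau+(2\omega^2+\omega b)/\tau.\tag{8}$$

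**Step 1: the part $\phi$.** For any $\rho\in[\rho_1,1]$, define
$$\Gamma_t=\rho\sum_{j=t}^T(1-\rho)^{j-t}\phi_j,\qquad\Gamma_{T+1}=0.$$
We claim that
$$P_\tau\le4\mathsf A[hg\Gamma]+C(b^2+\omega^2/\rho^2)/\tau.\tag{9}$$

Since $\phi_t\le\phi_{t-1}/\sqrt{\beta_2}$ and $1-\rho\le\beta_2$,
$$\Gamma_t\le\frac1{\varepsilon+\tau},\qquad\Gamma_t\le2\phi_t\le3\phi_{t-1},\qquad\Gamma_{t+1}\le\frac{\Gamma_t}{\sqrt{\beta_2}}.$$
Sum by parts using $\rho\phi_t=\Gamma_t-(1-\rho)\Gamma_{t+1}$. For $t\ge2$ we have $h_t^2-(1-\rho)h_{t-1}^2\le2\rho h_t^2+d_t^2/\rho$, so
$$P_\tau\le2\mathsf A[h^2\Gamma]+(\omega^2/\rho^2+\omega b/\rho)/\tau.\tag{10}$$

It remains to bound $\mathsf A[h\xi\Gamma]$. Put
$$J_t=\mathbb E_t\Gamma_t,\qquad I_t=\mathbb E_{t-1}\Gamma_t,\qquad k_t=\mathbb E_{t-1}\log(I_t/J_t)\ge0.$$
These logarithms are integrable because $J_t\ge\rho\phi_t$. The inequality $I_{t+1}\le J_t/\sqrt{\beta_2}$ makes them telescope:
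$$\sum_t\log\frac{I_t}{J_t}\le\log\frac{I_1}{J_T}+\rho_2T\le\log\frac{Tw_T}{\varepsilon}+\rho_2T.$$
Here we used $J_T=\rho\phi_T$ and $\rho\ge1/T$. Thus $\mathsf A[k]\le2\rho_2$.

The variable $J_t/(3\phi_{t-1})$ lies in $(0,1]$, where $-\log$ is 1-strongly convex. Its conditional variance is therefore at most $2k_t$. Applying (4) to its centered version gives
$$|\mathbb E_{t-1}[\xi_t\Gamma_t]|\le3\phi_{t-1}\sigma(2k_t)^\kappa.$$
By Cauchy–Schwarz and Jensen,
$$|\mathsf A[h\xi\Gamma]|\le6b\,\tau^{-1/2}\,\mathsf A[h_t^2\phi_{t-1}]^{1/2}.$$
Substitute $h^2=hg-h\xi$ in (10), then use (8) and Young's inequality. This proves (9).

Next substitute $g_t=(m_t-\beta_1m_{t-1})/\rho_1$ and sum by parts. By (8) and $\Gamma_{t+1}\le3\phi_t$,
$$\mathsf A[hg\Gamma]\le\frac1{\rho_1}\mathsf A\big[h_tm_t(\Gamma_t-\beta_1\Gamma_{t+1})\big]+\frac{3\omega}{\rho_1}\sqrt{K_\tau/\tau}.\tag{11}$$
The factor $\Gamma_t-\beta_1\Gamma_{t+1}=\rho\phi_t-(\rho-\rho_1)\Gamma_{t+1}$ has absolute value at most $3\rho\phi_t$. It equals $\rho_1\phi_t$ when $\rho=\rho_1$.

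**Step 2: the part $\psi$.** The momentum recursion gives
$$\frac{m_t^2-\beta_1^2m_{t-1}^2}{\rho_1}=2h_tm_t-2\rho_1h_tg_t+\rho_1g_t^2+2\beta_1m_{t-1}\xi_t.$$
Multiply by $\psi_t$ and average. Since $\psi_t\le\psi_{t-1}/\beta_2$ and $\beta_1^2/\beta_2\le\beta_1$, the left side is at least $K_\tau$. On the right, $g^2\psi\le\tau y^2$ and $|hg|\psi\le|h||y|\sqrt{\tau\phi}$.

For the noise term, let $\delta'_t=1-\beta_2\psi_t/\psi_{t-1}$. Since $\psi_t/\psi_{t-1}\ge\min\{1,w_{t-1}^2/w_t^2\}$, we have $0\le\delta'_t\le\max\{\rho_2,\delta_t\}$. Hence (4) gives
$$|m_{t-1}\mathbb E_{t-1}[\xi_t\psi_t]|\le2\sigma|u_{t-1}|(\mathbb E_{t-1}\delta_t')^\kappa.$$
By (6), the average of the right side is $O(b)$. Therefore
$$K_\tau\le2\mathsf A[hm\psi]+4\rho_1\sqrt{\tau P_\tau}+C(b+\rho_1\tau).\tag{12}$$

**Step 3: recombination.** Take $\rho=\rho_1$ in (9) and (11), and add twice (12). By (3), the two signed terms add up to $4W$. Young's inequality absorbs both square roots. With $\zeta=b+\omega/\sqrt{\rho_1}$, we obtain
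$$P_\tau+K_\tau\le8W+C\Big(\rho_1\tau+\frac{\zeta^2}{\rho_1\tau}\Big)\qquad\text{for every }\tau>0.\tag{13}$$
The choice $\tau=\zeta/\rho_1$ shows that $W\ge-C\zeta$. So $R_i=|W|+\zeta$ satisfies, by (7),
$$\sum_iR_i\lesssim R.\tag{14}$$

Put $N_i=\sigma\rho_1^{1/2+\kappa}$ and
$$\tau_0=\max\{R_i,\ R_i^{1/3}(\omega/\rho_1)^{2/3}\},\qquad\tau_1=\frac{R_i}{\rho_1},\qquad\tau_2=\frac{R_i+N_i}{\rho_1}.$$
Since $\omega\le R_i\sqrt{\rho_1}$, we have $\tau_0\le R_i\rho_1^{-1/3}\le\tau_1\le\tau_2$. By (13),
$$P_{\tau_1}+K_{\tau_1}\lesssim R_i,\qquad K_{\tau_2}\lesssim R_i+N_i.$$

**Step 4: four ranges of the denominator.** Split $\bar S_i=\mathsf A[|hu|]$ according to the value of $w_t$.

*(a) The range $w_t\ge\tau_2$.* Take $\tau=\tau_2$, so that $1/w_t\le2\phi_t$ on this range. Let $\nu=\tau_2\sqrt{\rho_1}\ge\sigma\rho_1^\kappa$ and $\chi(x)=\sqrt{x^2+\nu^2}-\nu$. This function is convex, lies between $|x|-\nu$ and $|x|$, and satisfies
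$$\chi(x+z)\le\chi(x)+\chi'(x)z+2|z|^p\nu^{1-p}.$$
Consequently
$$\mathbb E_{t-1}\chi(m_t)\le\beta_1\chi(m_{t-1})+\rho_1(|h_t|+2\nu).$$
Multiply by the predictable factor $|h_t|\phi_{t-1}/\sqrt{\beta_2}\ge|h_t|\phi_t$ and average. Using $|h_t|\le|h_{t-1}|+|d_t|$ and (8),
$$(1-\gamma)\,\mathsf A[|h|\chi(m)\phi]\le\omega\sqrt{K_{\tau_2}/\tau_2}+\sqrt2\rho_1\,\mathsf A\big[|h_t|(|h_t|+2\nu)\phi_{t-1}\big].$$
Here $K_{\tau_2}/\tau_2\lesssim\rho_1$, $\mathsf A[h_t^2\phi_{t-1}]\lesssim R_i$ and $\nu^2/\tau_2=R_i+N_i$. Since $|m|\le\chi(m)+\nu$, Cauchy–Schwarz shows that this range contributes $O(R_i+\sqrt{R_iN_i})$.

*(b) The range $\tau_1\le w_t<\tau_2$.* Here $1/w_t$ is at most twice the value of $\phi_t$ at $\tau_1$, and at most twice the value of $\psi_t$ at $\tau_2$. The contribution is at most
$$2\sqrt{P_{\tau_1}K_{\tau_2}}\lesssim R_i+\sqrt{R_iN_i}.$$

*(c) The range $\tau_0\le w_t<\tau_1$.* In the same way, the contribution is at most $2\sqrt{P_{\tau_0}K_{\tau_1}}$. Apply (9) and (11) with $\tau=\tau_0$ and $\rho=\rho_1\sqrt{\tau_0/R_i}\in[\rho_1,1]$. We have $\omega/\rho\le\tau_0$, $b\le\tau_0$ and $K_{\tau_0}\lesssim R_i$. Thus
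$$P_{\tau_0}\lesssim\sqrt{\tau_0/R_i}\,\bar S_i+\tau_0.$$
By Young's inequality, the contribution is at most $\bar S_i/2+C\sqrt{R_i\tau_0}$.

*(d) The range $w_t<\tau_0$.* Write $\bar\delta_t=\mathbb E_{t-1}\delta_t$. Then
$$h_t(1-\bar\delta_t)=\mathbb E_{t-1}[g_t(1-\delta_t)]+\mathbb E_{t-1}[\xi_t\delta_t],\qquad |g_t|(1-\delta_t)\le w_{t-1}|y_t|.$$
Use this identity when $\bar\delta_t\le1/2$, and $h_t=g_t-\xi_t$ otherwise. It follows that
$$|h_t|\le3w_t\big(|y_t|+\mathbb E_{t-1}|y_t|\big)+2\sigma\bar\delta_t^\kappa+|\xi_t|\mathbf 1\{\bar\delta_t>1/2\}.$$
Multiply by $|u_t|\mathbf 1\{w_t<\tau_0\}$ and average.

- The first term gives $O(\sqrt{R_i\tau_0})$, by (6) and $\mathsf A[m^2\mathbf 1\{w<\tau_0\}]\le2\tau_0K_{\tau_1}$.
- The second gives $O(b)$ by (6).
- The third gives at most $\sigma\cdot2\rho_2^{-1/2}\cdot8\rho_2\le16b$, by (5), (6) and Markov's inequality.

Adding the four ranges gives
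$$\bar S_i\lesssim R_i+\sqrt{R_iN_i}+R_i^{2/3}(\omega_i/\rho_1)^{1/3}.$$
Summing over $i$ with Hölder's inequality, (7) and (14) proves (2). ∎

### From prescribed gradients to instances

For the lower bounds, $T$ is large and $n=\lceil1/\rho_1\rceil\le2T/\log T$. We have $1-\beta_1^n\ge0.6$ and $\beta_2^n\ge1/16$. If $\rho_1\le1/2$, then also $\beta_1^n\ge1/8$.

It suffices to construct instances with $\Delta,L,\Sigma=\tilde O(1)$, uniformly over $\varepsilon\le T^{-5/2}$. Dividing the objective, the oracle and $\varepsilon$ by a common polylogarithmic factor leaves the iterates unchanged.

A *script* prescribes three things as functions of the past draws: a gradient $\mathbf h_t$, a finitely supported law for $\mathbf g_t$ with mean $\mathbf h_t$, and a height $F_t$, with $F_1=0$. It also designates some runs as *good*. Running Adam from $\mathbf x_1=\mathbf 0$ attaches a triple $(\mathbf x,\mathbf h,F)$ to each history. The *yield* of the script is $T^{-1}\sum_t\mathbb E[S_t\mathbf 1_{\rm good}]$, computed with $\mathbf h_t$ as the gradient.

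The script is *realizable* if the following holds for some diagonal $D\succ0$ of trace $O(1)$ and some $\Lambda=\tilde O(1)$. The noise scales sum to at most $\Lambda$, and any two triples on good runs satisfy
$$\|\mathbf h\|_{D^{-1}}\le\Lambda,\qquad\|\mathbf h'-\mathbf h\|_{D^{-1}}\le\Lambda\|\mathbf x'-\mathbf x\|_D,\qquad|F'-F-\langle\mathbf h,\mathbf x'-\mathbf x\rangle|\le\Lambda\|\mathbf x'-\mathbf x\|_D^2.\tag{15}$$
Running two realizable scripts independently on disjoint coordinates, with their heights added, gives a realizable script.

We use the interpolation theorem of Drori and Shamir (2020, Theorem 7). Suppose that every ordered pair from a finite family of triples satisfies, in the Euclidean norm,
$$F'-F-\langle\mathbf h,\mathbf x'-\mathbf x\rangle\ge\frac{\|\mathbf h'-\mathbf h\|^2}{2\Lambda'}-\frac{\Lambda'}4\Big\|\mathbf x'-\mathbf x-\frac{\mathbf h'-\mathbf h}{\Lambda'}\Big\|^2.$$
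Then some $f$ with $\Lambda'$-Lipschitz gradient has these values and gradients, and $\min f$ is the minimum of $F-\|\mathbf h\|^2/(2\Lambda')$ over the family.

After the change of variables $\mathbf x\mapsto D^{1/2}\mathbf x$, condition (15) implies this hypothesis with $\Lambda'=8\Lambda$. Let the oracle follow the script while the history is a prefix of a good run, and return exact gradients afterwards. This oracle satisfies (HT).

Thus a realizable script with $F_t\ge-\tilde O(1)$ on good runs gives an instance that reproduces those runs. In particular, $\mathcal W_T\ge\tilde\Omega(\text{yield})$.

### A clock for time-varying gradients

**Lemma 5.** *Consider a scalar script with at most four outcomes per step and $F_{t+1}=F_t-\eta h_tu_t$. Suppose there are deterministic time windows with the following properties.*

- *The windows, each extended by the $n$ preceding steps, are disjoint and contain no noise.*
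- *The gradient $h_t$ vanishes outside the windows and at their endpoints.*
- *Always $|h_t|\le1$ and $|h_{t+1}-h_t|\le\eta$.*
- *On good runs, $|u_t|=\tilde O(1)$ inside the windows.*

*Then appending $O(T)$ coordinates makes the script realizable. The probability of a good run and the yield fall by at most a factor of two.*

*Proof.* Label each step by the history at the start of the latest extended window, with one extra label for the steps before the first. Give each label $e$ a vector $\mathbf s_e\in\{\pm1\}^{d'}$.

The $d'$ new coordinates have prescribed gradient zero and weight $1/d'$ in $D$. At a step labelled $e$, they return $-T^{-2}\mathbf s_e$ with probability $1-1/(2T)$, and $(2T-1)T^{-2}\mathbf s_e$ otherwise. Good runs must always take the first outcome. This event is independent of the scalar script and has probability at least $1/2$.

On such runs, the new coordinates share a denominator, which is at most $2T^{-2}$. Their position is $\sum_ec_e\mathbf s_e$, where the coefficients do not depend on the choice of vectors. Along a run, $c_e$ is nondecreasing and is zero until $e$ is used. It grows by at least $\eta/4$ at each step of the window labelled $e$.

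There are $e^{O(T)}$ histories. By Achlioptas (2003), a sign matrix with $O(\log Q)$ rows, normalized by the square root of their number, can preserve all squared distances among $Q$ points within factors $1\pm\frac12$. So we may take $d'=O(T)$ and have, for all pairs of histories,
$$\frac1{d'}\Big\|\sum_e(c_e-c'_e)\mathbf s_e\Big\|^2\ge\frac12\sum_e(c_e-c_e')^2.$$
The added noise scales sum to $O(1)$.

Join two histories by their path in the tree of histories. Let $j_e$ count the steps of this path in the window labelled $e$. We claim that $|c_e-c'_e|\ge\eta j_e/4$. If one history precedes the other, this follows from monotonicity. Otherwise they branch outside the extended windows, and each label with $j_e>0$ occurs in only one of them. With $z$ denoting the scalar position, it follows that
$$\|\mathbf x'-\mathbf x\|_D^2\ge(z'-z)^2+\frac{\eta^2}{32}\sum_ej_e^2.$$

If the path stays in one window, then $|h'-h|\le\eta j_e$, and the remainder in (15) is $|\sum_t(h_t-h)\eta u_t|=\tilde O(\eta^2j_e^2)$.

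Otherwise each window segment on the path contains an endpoint of its window, so $|h_t|\le\eta j_e$ there. Hence $h^2+h'^2+|F'-F|=\tilde O(\eta^2\sum_ej_e^2)$. Together with $|h(z'-z)|\le h^2+(z'-z)^2$, this gives (15). ∎

### Kick noise

Two of the constructions use the following law with mean $h\in[0,1/2]$. Draw a magnitude $A$ equal to $M=\rho_1^{-1/p}$ with probability $\min\{1,3\rho_1\log T\}$, and equal to $1$ otherwise. Call the first outcome a *kick*. Return $A$ with probability $(1+h/A)/2$, and $-A$ otherwise. The $p$th noise moment is $O(\log T)$.

By a Chernoff bound, with probability $1-o(1)$, every $n$ consecutive draws contain between $1$ and $O(\log T)$ kicks. Call such magnitudes *regular*. Put
$$\bar w=\sqrt{\rho_1}M=\rho_1^{\kappa-1/2}=N/\rho_1.$$
If the magnitudes are regular and all other gradients have size at most $1$, summing over blocks of length $n$ gives
$$w_t=\tilde O(\bar w),\qquad|m_t|=\tilde O(1).\tag{16}$$
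After $n$ consecutive draws, the latest kick contributes at least $\rho_1^\kappa/8$ in absolute value to $m_t$. For $\rho_1>1/2$ this holds because every draw is a kick. So, whatever the other signs are, one of its two signs gives
$$|m_t|\ge\rho_1^\kappa/8.\tag{17}$$

### Proof of Proposition 3

The descent lemma and (6) give
$$\mathbb Ef(\mathbf x_{T+1})-f(\mathbf x_1)\le-\eta T\sum_iW_i+8\eta^2TL.$$
The upper bound follows from (14).

For the converse, call a realizable script a *source of power $\varrho$* if good runs have probability $\Omega(1)$ and satisfy
$$F_t\ge0\ \text{ for all }t,\qquad F_t\ge\tilde\Omega(\eta T\varrho)\ \text{ for }t\ge T/2.$$
It suffices to build one source for each term of $r_+$.

**A source of power $\rho_2^\kappa$.** Let $n_2=\lceil10\log T/\rho_2\rceil$, $q=1/(1000n_2)$ and $\mu=q^\kappa$. Prescribe $h_t=\mu$ and $F_t=\mu z_t$, where $z_t$ is the position. Return the outlier $\mu(2/q-1)$ with probability $q$, and $-\mu$ otherwise. The mean is $\mu$ and the $p$th noise moment is at most $8$. The height is linear, so (15) holds.

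Let $Z_t$ count the outliers up to time $t$. Good runs are those with $Z_t\le10qt$ for all $t$. They have probability at least $0.9$, by Doob's inequality for the reverse martingale $Z_t/t$.

Suppose that $t\ge n$ and the last $n_2$ steps contain no outlier. Since $\beta_2^{n_2}\le T^{-10}$ and $1/q=O(T)$, we have $m_t\le-\mu/2$ and $w_t\le3\mu$. Thus $u_t\le-1/6$.

At all times, $(u_t)_+\le\rho_1\sum_{j\le t}\gamma^{t-j}(y_j)_+$. So each outlier adds at most $2/\sqrt{\rho_2}\le n_2$ to $\sum_t(u_t)_+$. Therefore
$$\sum_{j\le t}u_j\le n_2Z_t-\tfrac16(t-n-n_2Z_t)_+.$$
On good runs, $n_2Z_t\le t/100$. If $t<100n$, then $Z_t=0$ and the right side is nonpositive. If $t\ge100n$, it is at most $-t/7$. This gives the required heights.

**A source of power $\min\{\eta/\sqrt{\rho_1},N\}$ for $\rho_1\le1/2$.** Use cycles of $4n+1$ steps. Each cycle has $n$ steps of kick noise with mean zero, then $n$ steps with $g_t=0$, then $2n+1$ noise-free steps.

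For a cycle contained in $[T/4,T/2]$, the last part is a window. Call such a cycle *charged* if (17) holds at the end of its noisy part. In the window of a charged cycle, let $|h_t|$ rise linearly from $0$ to
$$G=\min\{\eta n,\ 8^{-6}\rho_1^\kappa\}$$
and return linearly to $0$, with sign opposite to that momentum. Set $h_t=0$ at all other times, and let $F_{t+1}=F_t-\eta h_tu_t$.

Given regular magnitudes, each of these cycles is charged with probability at least $1/2$. Hence at least a quarter of them are charged with probability at least $1/3$. Call a run good if it is regular and this occurs.

At least a fifth of the steps in each cycle have $|g_t|\ge1$, so $v_t=\Omega(1)$ for $t\ge T/4$. By (16), $|u_t|=\tilde O(1)$ in the windows, and Lemma 5 applies.

In a charged window the momentum keeps its sign, and
$$|m_t|\ge8^{-5}\rho_1^\kappa-G=\Omega(\rho_1^\kappa).$$
Thus the height never decreases. By (16), each charged window raises it by $\tilde\Omega(\eta nG\sqrt{\rho_1})$. There are $\Omega(T/n)$ such windows on a good run, and $G\sqrt{\rho_1}\asymp\min\{\eta/\sqrt{\rho_1},N\}$. ∎

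### Proof of Proposition 4

**Part 1.** Both sources have $F_{t+1}-F_t=-\eta h_tu_t$, so a source of power $\varrho$ has yield $\tilde\Omega(\varrho)$.

If $1/(\eta T)$ is the largest of the three summands in $r$, use instead the noise-free constant slope $G=\min\{1,1/(\eta T)\}$. Then $u_t\ge1/4$ for $t\ge n$, while
$$\sum_tu_t\le\sum_t\big(1+(\rho_2t)^{-1/2}\big)\le3T.$$
So $F_t\ge-3$ and the yield is $\Omega(G)$.

This proves part 1. It also proves the other parts when $\eta T<\log T$, since their right sides are at most $1$. Assume from now on that $\eta T\ge\log T$.

For $r'\in[T^{-2/3},1]$, call a realizable script a *sink* if its good runs satisfy
$$F_t=0\ \text{ for }t\le T/2,\qquad F_t\ge-\tilde O(1+\eta Tr')\ \text{ for all }t.$$
Choose $r'$ to be $r$ divided by a sufficiently large power of $\log T$. This is allowed because $r\ge T^{-1/2}$. Run the sink beside the stronger source, or alone if $1/(\eta T)$ is the largest summand. The total height stays above $-\tilde O(1)$ on good runs. It therefore suffices to build sinks with the claimed yields, with $r'$ in place of $r$.

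**Part 2: a noisy slope.** Let $G=\min\{1/2,\sqrt{r'\bar w}\}$. Take the height to be $V(z)$, where $V(0)=0$ and $V'(z)=\min\{G,(-z)_+\}$.

Return zero until time $T/2$. Then return $\pm T^{-2}$ once with a fair sign, and require the plus sign on good runs. Afterwards return exact gradients until the first time $t_1$ at which
$$z\le-G-\eta\sqrt T\log T.$$

During this phase, $h_t$ is nondecreasing and at least $\min\{G,\eta\rho_1/2\}\ge T^{-2}$. Once it has spent $n$ steps in a range $[H,2H)$ with $H\ge T^{-2}$, we have $m_t\ge H/2$ and $w_t\le3H$. So $u_t\ge1/6$ at all but $O(n\log T)$ steps. Since $n\le2\sqrt T$ and $G/\eta\le T/\log T$, it follows that $t_1\le5T/8$. By (5), the overshoot is at most $2\eta\sqrt T$.

From $t_1$ on, use kick noise with mean $G$. Condition on regular magnitudes. The denominators are now deterministic, and the noises $\xi_j$ are independent and centered. Split $m_t$ into its conditional mean, which lies in $[0,G]$, and its noise part.

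The noise part contributes $\sum_jc_{j,t}\xi_j$ to $\sum_{j=t_1}^tu_j$, where $0\le c_{j,t}\le2/w_j$ and $|\xi_j|\le2A_j$. The logarithmic sum in (5), with $v_{t_1}\ge\rho_2$ and $v_T\le T^2$, gives $\sum_jA_j^2/w_j^2=O(T)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$, all these contributions are at most $\sqrt T\log T$ in absolute value.

Require regularity and this event on good runs. Then $z_t\le-G$ for all $t\ge t_1$. So the prescribed gradient equals $V'(z_t)$, and (15) holds.

After $j$ draws we have $v\gtrsim\min\{1,\rho_2j\}$. For $j\ge n$ we have $v\gtrsim\bar w^2\min\{1,\rho_2j\}$. Hence
$$\sum_{t\ge t_1}\frac1{w_t}\lesssim\sqrt{nT}+\frac T{\bar w}\lesssim\frac T{\bar w},$$
because $n\bar w^2\le2\rho_1^{-2}\le2T$. The loss of height is therefore
$$\tilde O\big(1+\eta G\sqrt T+\eta TG^2/\bar w\big)=\tilde O(1+\eta Tr'),$$
where we used $\bar w\le T^{1/4}\le r'T$. So the script is a sink.

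For each $t\ge t_1+n$, inequality (17) holds with conditional probability at least $1/4$. By (16), the yield is
$$\tilde\Omega(G\sqrt{\rho_1})=\tilde\Omega\big(\min\{\sqrt{r'N},\sqrt{\rho_1}\}\big).$$

**Part 3: an oscillating gradient.** Let
$$a=\max\{(r'\rho_1/\eta)^{1/3},\ \sqrt{\rho_1},\ \sqrt{r'}\}.$$
The desired yield is $r'/a$. If $a>1$, part 1 suffices. Otherwise put $G=r'/a^2\le1$ and $k=\lceil4a/\rho_1\rceil\in[4,5n]$.

Until time $T/2$, prescribe $h_t=0$ and return $\pm G$ with fair signs. Good runs end this phase with $|m|\le2\sqrt{\rho_1}G\le2aG$. They have probability at least $3/4$ by Chebyshev's inequality.

Return zero for $n$ further steps. Then open a window at time $t_0$ with
$$g_t=h_t=G\sin\big(\pi(t-t_0)/k\big),$$
and keep it open for as many whole periods as fit before $T$. Return zero afterwards, and let $F_{t+1}=F_t-\eta h_tu_t$. The window has length at least $T/3$, and
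$$|h_{t+1}-h_t|\le\pi G/k\le r'\rho_1/a^3\le\eta.$$

We have $w_t\asymp G$ throughout the window. Indeed, this holds at $t_0$, each period has mean square $G^2/2$, and $\rho_2k=O(1)$. Solving the momentum recursion gives, for some phase $\varphi$,
$$m_t=Ga'\sin\big(\pi(t-t_0)/k+\varphi\big)+O(aG)\,\beta_1^{t-t_0},\qquad a'=\frac{\rho_1}{\sqrt{\rho_1^2+4\beta_1\sin^2(\pi/(2k))}}\asymp a.$$
In particular $|u_t|=O(1)$, so Lemma 5 applies.

Over a period, the product of the two sines has mean square at least $1/8$, and hence mean absolute value at least $1/8$. The transient is negligible because $\rho_1T\ge\log T$. The yield is thus $\Omega(aG)=\Omega(r'/a)$.

To bound the loss of height, use the identity
$$2\rho_1h_tm_t=m_t^2-\beta_1^2m_{t-1}^2+\rho_1^2h_t^2.$$
In the window, $w_{t+1}\le(1+O(\rho_2))w_t$, so $1/w_t-\beta_1^2/w_{t+1}\le O(\rho_1/G)$. Divide the identity by $2\rho_1w_t$ and sum by parts. Every partial sum of $h_tu_t$ is at most
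$$O\big(a^2G/\rho_1+Ta^2G+T\rho_1G\big)=O(Tr').$$
So this script is a sink. ∎

### Proof of Proposition 2

In terms of $\kappa$, the three ranges are separated by $(\sqrt5-1)/4$ and $5/12$. Define $\alpha,\theta$ as follows. The last column is $s=s(p)$.

| range | $\alpha$ | $\theta$ | $s$ |
|---|---|---|---|
| I | $1-2\kappa$ | $\kappa$ | $\kappa$ |
| II | $\frac{4-2\kappa}{7+6\kappa}$ | $\kappa$ | $\frac{1+5\kappa+2\kappa^2}{7+6\kappa}$ |
| III | $\frac6{13+12\kappa}$ | $\frac12-\frac\alpha4$ | $\frac{4+6\kappa}{13+12\kappa}$ |

Substitution shows that $\theta=\min\{\kappa,\,1/2-\alpha/4\}$ and
$$s=\min\Big\{\theta,\ \frac{\theta+\alpha(1/2+\kappa)}2,\ \frac{\theta+1-\alpha}3\Big\}.\tag{18}$$
In ranges II and III, the last two entries both equal $s$.

**Upper bound.** Take
$$\varepsilon=T^{-3},\qquad\rho_2=\frac{7\log T}T,\qquad\rho_1=T^{-\alpha},\qquad\eta=T^{\theta-1}.$$
For large $T$, this tuning is admissible and satisfies the hypotheses of Proposition 1. It gives $R=\tilde O(T^{-\theta})$, and the three terms of (2) have the exponents in (18).

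**Lower bound.** Every admissible tuning has $r\ge T^{-\kappa}\ge T^{-1/2}$. So part 1 of Proposition 4 settles range I.

In ranges II and III we have $s>0.3$ and $\alpha<0.4$. Part 1 settles the case $r=1$. If $\rho_1>1/2$, part 2 gives $\tilde\Omega(T^{-1/4})$, which suffices. In the remaining case, $r\eta\ge1/T$ and
$$r\ge r_0(\rho_1):=\max\big\{T^{-\kappa},\ \min\{T^{-1/2}\rho_1^{-1/4},\ \rho_1^{1/2+\kappa}\}\big\}.$$
The function $r_0(\rho)\rho^{1/2+\kappa}$ is nondecreasing, and $r_0(\rho)/\rho$ is nonincreasing. Also $r_0(T^{-\alpha})\ge T^{-\theta}$, because $\alpha(1/2+\kappa)=2s-\theta\le\theta$.

If $\rho_1\ge T^{-\alpha}$, then $\sqrt{rN}\ge T^{-s}$ and $\sqrt{\rho_1}\ge T^{-s}$. Part 2 gives the claim.

If $\rho_1<T^{-\alpha}$, then
$$r^{2/3}\Big(\frac{\eta}{\rho_1}\Big)^{1/3}\ge\Big(\frac r{\rho_1T}\Big)^{1/3}\ge T^{-s},\qquad\sqrt r\ge T^{-1/4},\qquad\frac r{\sqrt{\rho_1}}\ge T^{-(\kappa-\alpha/2)}.$$
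In range II, $\kappa-\alpha/2\le1/4<s$. In range III, $\kappa-\alpha/2\le13/38<13/36\le s$. Part 3 gives the claim.

**Equal memory.** Put $\rho_\circ=T^{-1/(1+2\kappa)}$, so that $\rho_\circ^\kappa=T^{-(p-1)/(3p-2)}$. The upper bound is (1). It also follows from (2) with $\rho_1=\rho_2=\rho_\circ$, $\eta=\rho_\circ^{1+\kappa}$ and $\varepsilon=T^{-3}$.

For the lower bound, let $\rho_1=\rho_2=\rho$, so that $r\ge\rho^\kappa$. If $\rho\ge\rho_\circ$ or $r=1$, use part 1 of Proposition 4. Otherwise,
$$r^{2/3}\Big(\frac\eta\rho\Big)^{1/3}\ge\Big(\frac{\rho^{\kappa-1}}T\Big)^{1/3}\ge\rho_\circ^\kappa,\qquad\frac r{\sqrt\rho}\ge1,\qquad\sqrt r\ge T^{-\kappa/2}\ge\rho_\circ^\kappa.$$
Part 3 completes the proof. ∎
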